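# Optimal Diagonal Metrics for Three Operator Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

For the sum $f+g+h$ of a smooth function and two polyhedral functions, we ask how much of the ill-conditioning of $f$ a diagonal metric can remove from three operator splitting. We answer this in the most favorable case, where $f$ is a quadratic with a known diagonal Hessian of condition number $\kappa$. For each fixed pair $(g,h)$ satisfying a mild regularity condition, the worst-case asymptotic number of iterations per digit with the best constant diagonal metric is either $\Theta(1)$ or $\Theta(\sqrt\kappa)$. With the Hessian as the metric, which is the target of Barzilai–Borwein updates, it is either $\Theta(1)$ or $\Theta(\kappa)$. A combinatorial condition on $(g,h)$ decides each alternative, and strict complementarity is not assumed. The standard splittings for total variation and portfolio selection fall in the slower case of both. The optimal orders are attained by explicit metrics, and our upper bounds extend to nonquadratic $f$ and variable metrics. In high dimension, no rule for varying a diagonal metric improves on $\sqrt\kappa$.

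## 1 Introduction

This paper concerns the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)+h(x),\tag{1}
$$
with $f$ smooth and strongly convex, and $g,h$ convex and polyhedral.

Suh and Isaac (2026) introduced *variable-metric three operator splitting* (VMTOS). It replaces the step size in the method of Davis and Yin (2017) by positive definite matrices $M_k$. With $\operatorname{prox}_{M,g}(y):=\arg\min_x g(x)+\frac12\|x-y\|_M^2$, its iteration is
$$
\begin{aligned}
x_{k+1}&=\operatorname{prox}_{M_k,g}\big(z_k-M_k^{-1}(u_k+\nabla f(z_k))\big),\\
z_{k+1}&=\operatorname{prox}_{M_k,h}\big(x_{k+1}+M_k^{-1}u_k\big),\\
u_{k+1}&=u_k+M_k(x_{k+1}-z_{k+1}).
\end{aligned}\tag{2}
$$
Backtracking enlarges $M_k$ when a sufficient decrease test with parameter $\sigma<1$ fails. Otherwise, for a fixed $\rho\ge0$,
$$
d_{k+1}^{-1}M_k\preceq M_{k+1}\preceq d_{k+1}M_k,\qquad d_k:=1+\frac{\rho}{k(1+\log k)}.\tag{3}
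$$

Suh and Isaac fit a diagonal $M_k$ to the secant equation of $f$. They report large gains when the anisotropy of $f$ is aligned with the coordinate axes. Suppose that the alignment is perfect, so that $f$ has a constant diagonal Hessian $H$. Then $M=H$ satisfies every secant equation, and if $h=0$ it solves (1) in one step.

With two nonsmooth terms, however, the metric also sets the speed of the dual update. Does $M=H$ still remove the condition number? If it does not, what is the most that any diagonal metric can do?

### 1.1 Our contribution

Our main result, Theorem 4.4, shows that there are exactly three kinds of pairs $(g,h)$. They are distinguished by which sets of coordinates are *decomposable*, a property defined in Section 2 that does not involve $f$. The table gives the asymptotic number of iterations per digit, in the worst case over diagonal Hessians of condition number at most $\kappa$.

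| Decomposable sets | Hessian metric | Best diagonal metric | Examples |
|---|---|---|---|
| All sets | $\Theta(1)$ | $\Theta(1)$ | separable $g$ and $h$ |
| All supports of feasible directions, but not all sets | $\Theta(\kappa)$ | $\Theta(1)$ | consensus constraints |
| Not all supports of feasible directions | $\Theta(\kappa)$ | $\Theta(\sqrt\kappa)$ | total variation, portfolio selection |

A scalar step size always achieves $O(\kappa)$. Outside the first class, therefore, solving the secant equation exactly gives no better worst-case order than a scalar step. In the second class an optimal metric is a combinatorial closure of $H$. In the third it is the shifted Hessian $H+\sqrt\kappa\,I$.

The upper bounds come from Theorem 3.1, which gives an explicit linear rate for VMTOS under the non-summable schedule (3) when neither $g$ nor $h$ is smooth. The lower bounds hold for each individual pair in its class. The main difficulty is that (2) is only piecewise linear near a degenerate solution, so a slow trajectory has to be kept inside one linear piece forever.

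The table concerns constant metrics. Theorem 4.5 shows that, when the dimension may grow, arbitrary sequences of diagonal metrics cannot improve on the shifted Hessian.

### 1.2 Related work

The linear rates of Davis and Yin (2017), Pedregosa and Gidel (2018), and Suh and Isaac (2026) require one of the two proximal terms to be smooth. For polyhedral problems, linear convergence with a constant metric can be obtained from the error bound of Robinson (1981), but its constant depends on $H$ and $M$ in an unspecified way. Theorem 3.1 follows the usual error bound argument while tracking that dependence.

Giselsson and Boyd (2017) obtain $\sqrt\kappa$ rates and select metrics for Douglas–Rachford splitting when one of its two terms is smooth and strongly convex. In that setting a diagonal Hessian can be preconditioned away entirely. Qu et al. (2022) study how well a diagonal matrix can approximate a given Hessian, an obstacle that is absent here. Zhang, Gao and Udell (2026) learn preconditioners that act outside the proximal steps.

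For projection onto the intersection of two subspaces with Friedrichs angle $\theta$, Aragón Artacho and Campoy (2019) tune a reflection method to the rate $(1-\sin\theta)/(1+\sin\theta)$. Applied in the $H$-norm, this gives an $O(\sqrt\kappa)$ method for subspaces. Salim et al. (2022) give an optimal accelerated method for affine constraints. The proof of Theorem 4.5 adapts the chain constructions of Nesterov (2004) and Scaman et al. (2017) to weighted proximal steps.

Lemma 4.1 uses sign-consistent decompositions as in Rockafellar (1969), and is in the spirit of the weight-independent bounds of Stewart (1989). The trace argument in Lemma A.1 was suggested by the resolvent bounds of Davies and Simon (2006). We know of no earlier classification of splittings by the conditioning that a metric can remove.

## 2 Background, notation, and assumptions

We write $\|x\|_M^2:=\langle Mx,x\rangle$. Norms without a subscript and the symbol $\perp$ are Euclidean. The normal cone of a set $A$ is $\mathcal N_A$. For $S\subseteq\{1,\dots,n\}$, $\mathbb R^S$ is the space of vectors supported in $S$, and $x_S$ is the restriction of $x$ to $S$. The set of diagonal matrices $H$ with $I\preceq H\preceq\kappa I$ is $\mathcal D_\kappa$. The letters $c$ and $C$ denote positive constants that depend only on $(g,h)$.

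**Regularity assumptions.** Let $X:=\operatorname{dom}g\cap\operatorname{dom}h$. We assume the following throughout.

- **(A1)** The functions $g,h$ are proper, convex and polyhedral. The relative interiors of their domains intersect, and no coordinate is constant on $X$.
- **(A2)** The function $f$ is differentiable. For some $H\in\mathcal D_\kappa$ and $\alpha\in(0,1]$, both $f-\frac\alpha2\|\cdot\|_H^2$ and $\frac12\|\cdot\|_H^2-f$ are convex.
- **(A3)** The starting point satisfies $u_0\in\partial h(z_0)$.

Then $u_k\in\partial h(z_k)$ for every $k$. Problem (1) has a unique solution $x^\star$, and its set of dual solutions
$$
\mathcal U^\star:=\partial h(x^\star)\cap\big(-\nabla f(x^\star)-\partial g(x^\star)\big)
$$
is nonempty. Let $U_0,V_0,W_0$ be the subspaces parallel to the affine hulls of $\operatorname{dom}g$, $\operatorname{dom}h$ and $X$. By (A1), $W_0=U_0\cap V_0$, and $W_0$ contains a vector of full support.

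**Critical cones.** For a polyhedral convex function $\varphi$ and $\bar v\in\partial\varphi(\bar x)$, the *critical cone* is
$$
K:=\mathcal N_{\partial\varphi(\bar x)}(\bar v)=\{s:\varphi'(\bar x;s)=\langle\bar v,s\rangle\}.
$$
For small $s$, $\partial\varphi(\bar x+s)$ is the set of maximizers of $\langle\cdot,s\rangle$ over $\partial\varphi(\bar x)$. We use the following standard facts (Rockafellar, 1970, §§19, 23; Dontchev and Rockafellar, 2014, §2E).

- **(P1)** $\partial\varphi(x)\subseteq\partial\varphi(\bar x)$ for all $x$ near $\bar x$.
- **(P2)** There are finitely many critical cones, and they are polyhedral. A face of a critical cone at $\bar x$ is a critical cone at $\bar x$. The critical cones at $\bar x$ have as their union the tangent cone of $\operatorname{dom}\varphi$ at $\bar x$.
- **(P3)** For small $s$ and $e$, $\bar v+e\in\partial\varphi(\bar x+s)$ if and only if $s\in K$ and $e\in\mathcal N_K(s)$.

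A *critical pair* $(K_g,K_h)$ consists of a critical cone of $g$ and a critical cone of $h$ at the same point of $X$. A *decomposition* of $r\in K_h-K_g$ is a representation $r=z-x$ with $z\in K_h$ and $x\in K_g$.

**Decomposable sets.** A set $S$ of coordinates is *decomposable* if, for every critical pair,
$$
(K_h-K_g)\cap\mathbb R^S=(K_h\cap\mathbb R^S)-(K_g\cap\mathbb R^S).\tag{4}
$$
In words, a mismatch between the two proximal steps that is confined to $S$ can be accounted for by motions confined to $S$. The set of all coordinates is always decomposable.

A *feasible support* is the support of a vector in $W_0$. Equivalently, it is the set of coordinates in which two points of $X$ differ.

## 3 Convergence

Two constants describe the effect of a metric $M$.

- The *primal constant* $\pi(M)$ is the least number such that
$$
\|z\|_M^2\le\pi(M)\big(\|z\|_H^2+\|z-x\|_M^2\big)\quad\text{for all }z\in V_0,\ x\in U_0.
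$$
- The *dual constant* $\chi(M)$ is the least $\chi\ge1$ such that, for every critical pair, every $r\in K_h-K_g$ has a decomposition with $\|z\|_M,\|x\|_M\le\chi\|r\|_M$.

The number $\chi_0:=\chi(I)$ depends only on $(g,h)$, and it is finite by Lemma 4.1(a). Comparing norms gives
$$
\pi(M)\le\lambda_{\max}(H^{-1}M),\qquad \chi(M)^2\le\chi_0^2\,\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)}.\tag{5}
$$

**Theorem 3.1.** *Let the metrics in (2) satisfy (3), and suppose that $H\preceq M\preceq M_k\preceq\Lambda M$ for all $k$. Set*
$$
\Gamma:=\Lambda\big(\pi(M)/\alpha+2\chi(M)^2\big).
$$
*Then, from every starting point,*
$$
\limsup_{k\to\infty}\big(\|z_k-x^\star\|+\operatorname{dist}(u_k,\mathcal U^\star)\big)^{1/k}\le1-\frac1{6\Gamma}.
$$

*Proof.* See Appendix A.1. ∎

For diagonal $M$, the theorem covers VMTOS with any proposal rule that is also clipped to the range $M/\sigma\preceq M_k\preceq\Lambda M$. Such a run never backtracks.

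The two bounds in (5) favor different metrics, and a Levenberg–Marquardt shift balances them.

**Corollary 3.2.** *If $M=H+\lambda I$ with $\lambda=\chi_0\sqrt{\alpha\kappa}$, then*
$$
\Gamma\le\Lambda\big(1/\alpha+2\chi_0^2+3\chi_0\sqrt{\kappa/\alpha}\big).
$$
*The choice $\lambda=\sqrt{\alpha\kappa}$, which does not use $\chi_0$, gives $\Gamma\le C\Lambda(1/\alpha+\sqrt{\kappa/\alpha})$.*

*Proof.* By (5), $\pi(M)\le1+\lambda$ and $\chi(M)^2\le\chi_0^2(1+\kappa/\lambda)$. ∎

## 4 Optimal metric selection

In this section
$$
f(x)=\tfrac12\langle Hx,x\rangle-\langle b,x\rangle,\qquad H\in\mathcal D_\kappa,
$$
so $\alpha=1$. The sufficient decrease test holds at all pairs of points exactly when $\sigma M\succeq H$. We therefore consider constant metrics $M\succeq H$, and define
$$
N(H,M):=\sup_{b,\,z_0,\,u_0}\Big(1-\limsup_{k\to\infty}\|z_k-x^\star\|^{1/k}\Big)^{-1}.
$$
This measures the worst-case asymptotic number of iterations per digit of accuracy. Theorem 3.1 gives
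$$
1\le N(H,M)\le6\pi(M)+12\chi(M)^2.\tag{6}
$$

### 4.1 Constant metrics

**Metrics that remove the condition number.** Define the *closure* of $H$ to be the diagonal matrix $\overline H$ with
$$
\overline H_{ii}:=\min_{w\in W_0,\ w_i\ne0}\ \max_{j\in\operatorname{supp}w}H_{jj}.\tag{7}
$$
It assigns to coordinate $i$ the largest curvature that a feasible motion of that coordinate cannot avoid. We have $H\preceq\overline H\preceq\kappa I$.

**Lemma 4.1.**

*(a) If $M$ is diagonal and every set $\{i:M_{ii}\le t\}$ is decomposable, then $\chi(M)\le C$.*

*(b) If every feasible support is decomposable, then $\chi(\overline H)\le C$ and $\pi(\overline H)\le C$.*

*Proof.* See Appendix A.2. ∎

**Two obstructions.** The first obstruction says that a fast metric cannot be much larger than $H$ along feasible directions.

**Lemma 4.2.** *For every $M\succeq H$ and $w\in W_0$,*
$$
\|w\|_M^2\le2n\,N(H,M)\,\|w\|_H^2.
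$$

*Proof.* See Appendix A.3. ∎

The second says that a fast metric may have to be much larger than $H$. Let $H^S\in\mathcal D_\kappa$ have diagonal entries $1$ on $S$ and $\kappa$ elsewhere. If $S$ is not decomposable, some mismatch on $S$ can be repaired only by moving coordinates of curvature $\kappa$. This takes a multiplier of order $\kappa$, which the dual update builds up at a speed set by the metric on $S$. The next lemma makes this precise.

**Lemma 4.3.** *There is $c>0$ with the following property. If $S$ is not decomposable and $H^S\preceq M\preceq\Lambda H^S$ with $1\le\Lambda\le c\sqrt\kappa$, then*
$$
N(H^S,M)\ge c\,\kappa/\Lambda.
$$

*Proof.* See Appendix A.4. ∎

Neither lemma requires $M$ to be diagonal.

**Theorem 4.4.** *Fix $(g,h)$ satisfying (A1), and let $\kappa\to\infty$.*

*(a) For the Hessian metric,*
$$
\sup_{H\in\mathcal D_\kappa}N(H,H)=
\begin{cases}\Theta(1)&\text{if every set is decomposable},\\ \Theta(\kappa)&\text{otherwise.}\end{cases}
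$$
*The same holds for any choice of metrics with $H\preceq M\preceq\Lambda H$ and $\Lambda$ fixed, such as $M=H/\sigma$.*

*(b) For the best diagonal metric,*
$$
\sup_{H\in\mathcal D_\kappa}\ \inf_{\substack{M\succeq H\\ M\text{ diagonal}}}N(H,M)=
\begin{cases}\Theta(1)&\text{if every feasible support is decomposable},\\ \Theta(\sqrt\kappa)&\text{otherwise.}\end{cases}
$$
*These orders are attained by $\overline H$ and by $H+\sqrt\kappa\,I$, respectively. If $X$ has nonempty interior, the result is unchanged when the infimum includes non-diagonal metrics.*

*Proof.* (a) We have $\pi(M)\le\Lambda$ and $\chi(M)^2\le\Lambda\chi(H)^2$. By (5), $\chi(H)^2\le\chi_0^2\kappa$. If every set is decomposable, then $\chi(H)\le C$ by Lemma 4.1(a). Both upper bounds now follow from (6). If some set is not decomposable, Lemma 4.3 gives the lower bound.

(b) The upper bounds follow from (6), Lemma 4.1(b) and Corollary 3.2.

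For the lower bound, suppose that $S=\operatorname{supp}w$ is not decomposable, where $w\in W_0$. Let $M\succeq H^S$ be diagonal, and put $N:=N(H^S,M)$. Lemma 4.2 applied to $w$ gives $M_{ii}\le CN$ for $i\in S$. Applied to a fixed vector of full support in $W_0$, it gives $M_{ii}\le CN\kappa$ for all $i$. Hence
$$
M\preceq CN\,H^S.
$$
If $X$ has nonempty interior, then $W_0=\mathbb R^n$, and Lemma 4.2 gives this inequality for non-diagonal $M$ as well.

Now either $CN>c\sqrt\kappa$, or Lemma 4.3 applies with $\Lambda=CN$ and yields $N\ge c\kappa/(CN)$. In both cases $N=\Omega(\sqrt\kappa)$. ∎

With $M=H$, iteration (2) is the Dykstra-like algorithm of Bauschke and Combettes (2008) in the $H$-norm. Part (a) thus also characterizes the polyhedral pairs for which that algorithm has an asymptotic rate bounded away from $1$ over all diagonal weights.

### 4.2 Variable metrics

Theorem 4.4 does not exclude a gain from changing the metric during the run. The next result excludes any gain that is uniform in the dimension. It assumes neither (3) nor sufficient decrease, and it covers the Barzilai–Borwein rules of Suh and Isaac.

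**Theorem 4.5.** *Let $\kappa\ge1$, $\bar\chi\ge3$ and $k_{\max}\in\mathbb N$. There are a dimension $n$, a matrix $H\in\mathcal D_\kappa$, a vector $b$, and indicator functions $g,h$ of subspaces, with $\chi_0\le\bar\chi$ and $x^\star\neq0$, such that the following holds. For every sequence of positive diagonal metrics, iteration (2) started at $z_0=u_0=0$ satisfies*
$$
\|z_k-x^\star\|\ge\frac12\exp\Big(-\frac{3(2k+1)}{\bar\chi\sqrt\kappa}\Big)\|x^\star\|\qquad(0\le k\le k_{\max}).
$$

*Proof.* See Appendix A.5. ∎

For subspaces and a constant metric, the contraction in the proof of Theorem 3.1 holds from the first iteration. When $\kappa\ge\bar\chi^2$, the single metric $H+\bar\chi\sqrt\kappa\,I$ therefore matches this exponent up to an absolute constant.

## 5 Examples

### 5.1 Separable terms and consensus

If $h=0$, then $K_h=\mathbb R^n$. If $g$ and $h$ are separable, their critical cones are products of intervals. In both cases every set is decomposable, and the Hessian metric has optimal order.

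Now let $g$ and $h$ be the indicators of $\{x_1=x_2\}$ and $\{x_2=x_3\}$ in $\mathbb R^3$. The only nonempty feasible support is $\{1,2,3\}$, while the vector $e_2$ shows that $\{2\}$ is not decomposable. The Hessian metric has order $\kappa$. The closure $\overline H=(\max_iH_{ii})I$ has order $1$, so here a scalar step beats the exact Hessian by a factor of order $\kappa$.

### 5.2 Total variation

Take the tomography splitting of Suh and Isaac on an image with at least two rows and two columns. The function $g$ is the row total variation plus a nonnegativity constraint, and $h$ is the column total variation. The set $X$ has nonempty interior, so every set is a feasible support.

At a positive constant image, with zero subgradients, $K_g$ consists of the images constant along rows and $K_h$ of those constant along columns. Let $r$ be the indicator vector of the first column minus that of the first row. Its support $S$ contains no complete row or column. The right side of (4) is therefore $\{0\}$, while the left side contains $r$.

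Thus the Hessian metric has order $\kappa$, and the best metric, diagonal or not, has order $\sqrt\kappa$. This already happens on a $2\times2$ image.

### 5.3 Portfolio optimization

Let $g$ be the indicator of the unit simplex and $h$ that of $\{x:\langle\nu,x\rangle\ge\nu_0\}$. Assume $n\ge3$ and $\min_i\nu_i<\nu_0<\max_i\nu_i$. Label the assets so that $\nu_0$ lies strictly between $\nu_1$ and $\nu_3$, and $\nu_1\ne0$.

The edge $[e_1,e_3]$ crosses the boundary of the halfspace. At the crossing point, $K_g=\mathbb R(e_1-e_3)$ and $K_h=\nu^\perp$ form a critical pair with $K_h-K_g=\mathbb R^n$. The set $\{1,2\}$ is a feasible support, and $e_1$ has no decomposition supported in it. The orders are again $\kappa$ and $\sqrt\kappa$.

### 5.4 Two hyperplanes

Let $g$ and $h$ be the indicators of $\{x_1+x_2=x_3+x_4\}$ and $\{x_1+x_2=0\}$ in $\mathbb R^4$. The vector $e_1$ shows that the feasible support $\{1,2\}$ is not decomposable. For subspaces, the error recursion does not depend on $b$. In this example the $\sqrt\kappa$ lower bound therefore holds even for a constant diagonal metric $M\succeq H$ tuned with knowledge of $b$ and of the solution.

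## 6 Conclusion

For three operator splitting with polyhedral terms and a diagonal Hessian, the best constant diagonal metric either removes the condition number or reduces it to its square root. The Hessian metric either removes it or leaves its order unchanged. Condition (4) determines which case occurs. For the total variation and portfolio splittings, the results suggest fitting the metric to a shifted Hessian.

The rates in Theorem 4.4 are asymptotic worst-case rates, and their constants depend on $(g,h)$. We have not classified what variable metrics can achieve on a fixed pair in fixed dimension. Non-polyhedral terms, such as the overlapping group lasso, also remain to be treated.

## References

- F. J. Aragón Artacho and R. Campoy. Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces. *Numer. Algorithms*, 2019. arXiv:1711.06521.
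- H. H. Bauschke and P. L. Combettes. A Dykstra-like algorithm for two monotone operators. *Pacific J. Optim.*, 2008.
- E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory*, 2006.
- D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*, 2017.
- A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*, 2nd ed. Springer, 2014.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- F. Pedregosa and G. Gidel. Adaptive three operator splitting. *ICML*, 2018.
- Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.
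- S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Programming Study*, 1981.
- R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- A. Salim, L. Condat, D. Kovalev and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- H. Suh and T. Isaac. Variable metric three operator splitting. arXiv preprint, 2026.
- W. Zhang, W. Gao and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

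## A Proofs

### A.1 Proof of Theorem 3.1 (linear convergence)

Fix $k$. Let $u^\star$ be the point of $\mathcal U^\star$ nearest to $u_k$ in the $M_k^{-1}$-norm, and let $v^\star:=-\nabla f(x^\star)-u^\star\in\partial g(x^\star)$. Write
$$
z:=z_k-x^\star,\quad x:=x_{k+1}-x^\star,\quad u:=u_k-u^\star,\quad r:=z-x,\quad p:=\nabla f(z_k)-\nabla f(x^\star),
$$
and define
$$
E_k:=\|z\|_{M_k}^2+\|u\|_{M_k^{-1}}^2,\qquad D_k:=\|r\|_{M_k}^2+\langle p,z\rangle.
$$
Strong convexity and cocoercivity in the $H$-norm give
$$
\langle p,z\rangle\ge\alpha\|z\|_H^2,\qquad \langle p,z\rangle\ge\|p\|_{H^{-1}}^2\ge\|p\|_{M_k^{-1}}^2.\tag{8}
$$
The first line of (2) says that
$$
v^\star+M_kr-u-p\in\partial g(x_{k+1}).\tag{9}
$$

**Descent.** By the dual update,
$$
(z_{k+1}-x^\star)+M_k^{-1}(u_{k+1}-u^\star)=x+M_k^{-1}u.
$$
Monotonicity of $\partial h$ gives $\langle z_{k+1}-x^\star,u_{k+1}-u^\star\rangle\ge0$. Monotonicity of $\partial g$ and (9) give $\langle u,x\rangle\le\langle M_kr-p,x\rangle$. Together with (3), these imply
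$$
d_{k+1}^{-1}E_{k+1}\le\|x+M_k^{-1}u\|_{M_k}^2\le E_k-\|r\|_{M_k}^2-2\langle p,z\rangle+2\langle p,r\rangle.
$$
By (8) and Young's inequality, $2\langle p,r\rangle\le\frac32\langle p,z\rangle+\frac23\|r\|_{M_k}^2$. Hence
$$
0\le E_{k+1}\le d_{k+1}\big(E_k-\tfrac13D_k\big).\tag{10}
$$

**Error bound.** By (8), (P1) and $M_k\succeq I$, there is $\varepsilon>0$, independent of $k$, such that $D_k\le\varepsilon$ implies
$$
\partial h(z_k)\subseteq\partial h(x^\star),\qquad\partial g(x_{k+1})\subseteq\partial g(x^\star).
$$
Assume $D_k\le\varepsilon$. Let $K_g,K_h$ be the critical cones at $x^\star$ for $v^\star,u^\star$. Since $\mathcal U^\star$ is an intersection of two polyhedra, $\mathcal N_{\mathcal U^\star}(u^\star)=K_h-K_g$. This cone contains $M_k^{-1}u$, by the choice of $u^\star$.

Take a decomposition $M_k^{-1}u=z'-x'$ with $\|x'\|_{M_k}\le\chi(M_k)\|u\|_{M_k^{-1}}$. The two inclusions above and (9) give $\langle z',u\rangle\le0$ and $\langle x',M_kr-u-p\rangle\le0$. Using (8) in the last step,
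$$
\|u\|_{M_k^{-1}}^2=\langle z'-x',u\rangle\le\langle x',p-M_kr\rangle\le\chi(M_k)\|u\|_{M_k^{-1}}\sqrt{2D_k}.
$$
Since $z\in V_0$ and $x\in U_0$, we also have $\|z\|_{M_k}^2\le\pi(M_k)D_k/\alpha$. Comparing norms gives $\pi(M_k)\le\Lambda\pi(M)$ and $\chi(M_k)^2\le\Lambda\chi(M)^2$. Therefore
$$
D_k\le\varepsilon\quad\Longrightarrow\quad E_k\le\Gamma D_k.\tag{11}
$$
For indicators of subspaces the two inclusions always hold, so $E_k\le\Gamma D_k$ for every $k$.

**The rate.** Let $\Pi_k:=d_1\cdots d_k$. From $\log(1+t)\le t$ and an integral comparison, $\Pi_k=O((\log k)^\rho)$, so $\sum_k1/\Pi_k=\infty$. By (10), $\sum_kD_k/\Pi_k\le3E_0$. Thus $\liminf_k D_k=0$.

Choose $k$ such that $D_k\le\varepsilon/(3\Gamma)$ and $d_{j+1}(1-\frac1{3\Gamma})\le1$ for all $j\ge k$. Then $E_k\le\varepsilon/3$ by (11). Whenever $j\ge k$ and $E_j\le\varepsilon/3$, (10) gives $D_j\le3E_j\le\varepsilon$, and so
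$$
E_{j+1}\le d_{j+1}\Big(1-\frac1{3\Gamma}\Big)E_j\le\frac\varepsilon3.
$$
By induction this holds for all $j\ge k$. Since $d_j\to1$,
$$
\limsup_jE_j^{1/(2j)}\le\Big(1-\frac1{3\Gamma}\Big)^{1/2}\le1-\frac1{6\Gamma}.
$$
The metrics and their inverses are bounded, so the theorem follows. ∎

### A.2 Proof of Lemma 4.1 (bounds independent of the weights)

(a) For each critical pair and each closed orthant $O$, fix finitely many nonzero generators of the polyhedral cone $(K_h-K_g)\cap O$. For each generator $a$ and each decomposable $S\supseteq\operatorname{supp}a$, fix a decomposition $a=z^{a,S}-x^{a,S}$ supported in $S$. These choices are finite in number and do not depend on $M$.

Given $M$ and a generator $a$, put $t:=\max_{i\in\operatorname{supp}a}M_{ii}$ and $S:=\{i:M_{ii}\le t\}$. This set is decomposable by hypothesis, and
$$
\|z^{a,S}\|_M,\ \|x^{a,S}\|_M\le C\sqrt t\le C\|a\|_M.
$$
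Any $r\in K_h-K_g$ can be written as $\sum_a\theta_aa$, where $\theta_a\ge0$ and the generators lie in one orthant. No cancellation occurs in any coordinate, so $\theta_a\|a\|_M\le\|r\|_M$. Adding the corresponding decompositions proves (a).

(b) The set $\{i:\overline H_{ii}\le t\}$ is the union of the supports of the vectors in the subspace $W_0\cap\mathbb R^{\{j:H_{jj}\le t\}}$. It is the support of a generic vector of that subspace, hence a feasible support. Part (a) gives $\chi(\overline H)\le C$.

Next, fix finitely many nonzero generators of $W_0\cap O$ for each orthant $O$. For such a generator $a$, (7) gives $\overline H_{ii}\le\max_{j\in\operatorname{supp}a}H_{jj}$ for all $i\in\operatorname{supp}a$. Hence $\|a\|_{\overline H}\le C\|a\|_H$. Summing as in (a),
$$
\|w\|_{\overline H}\le C\|w\|_H\qquad(w\in W_0).
$$

Let $z\in V_0$ and $x\in U_0$. Apply (P2) at a point in the relative interior of both domains. It gives a critical pair with $z\in K_h$ and $x\in K_g$. Take a decomposition $z-x=z'-x'$ with $\|z'\|_{\overline H}\le C\|z-x\|_{\overline H}$. Then $z-z'=x-x'\in U_0\cap V_0=W_0$, so
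$$
\|z\|_{\overline H}\le\|z'\|_{\overline H}+C\|z-z'\|_H\le C\big(\|z\|_H+\|z-x\|_{\overline H}\big).
$$
Thus $\pi(\overline H)\le C$. ∎

### A.3 Proof of Lemma 4.2 (the primal obstruction)

We first describe how to construct runs of (2). Let $(K_g,K_h)$ be the critical pair at $\bar x$ for $\bar v\in\partial g(\bar x)$ and $\bar u\in\partial h(\bar x)$. Let $U:=\operatorname{span}K_g$ and $V:=\operatorname{span}K_h$. The choice $b:=H\bar x+\bar u+\bar v$ makes $x^\star=\bar x$ and $\bar u\in\mathcal U^\star$.

Suppose that a bounded sequence satisfies, for all $k\ge0$,
$$
\begin{gathered}
z_k\in K_h,\qquad u_k\perp V,\qquad x_{k+1}\in K_g,\qquad M(z_k-x_{k+1})-u_k-Hz_k\perp U,\\
u_{k+1}=u_k+M(x_{k+1}-z_{k+1}).
\end{gathered}\tag{12}
$$
By (P3) and the optimality conditions of the proximal steps, $(\bar x+tx_k,\bar x+tz_k,\bar u+tu_k)$ is a run of (2) for small $t>0$. Bounded solutions of (12) therefore give lower bounds on $N(H,M)$.

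**Lemma A.1.** *Let $(U,V)$ be a critical pair consisting of subspaces, and let $M\succeq H$. Every nonzero $r\in U+V$ has a decomposition $r=z-x$ with*
$$
Mr-Hz\perp U\cap V\qquad\text{and}\qquad N(H,M)\ge\frac{\|z\|_H^2}{2n\|r\|_M^2}.
$$

*Proof.* Let $P,Q$ be the $M$-orthogonal projectors onto $U,V$, and let $Y:=U+V$. For $y\in Y$ define
$$
z:=Qy,\qquad u:=M(y-z),\qquad x:=P\big(z-M^{-1}(u+Hz)\big),\qquad Fy:=z-x.
$$
Then $F:Y\to Y$ is linear, and each orbit $y_{k+1}=(I-F)y_k$ yields a solution of (12).

Put $r=Fy$. We have $u\perp V$ and $Mr-u-Hz\perp U$. This gives $Mr-Hz\perp U\cap V$, and also $\langle r,u\rangle=\langle x,Hz-Mr\rangle$. Consequently
$$
\langle MFy,y\rangle=\|r\|_M^2+\|z\|_H^2-\langle r,Hz\rangle\ge\tfrac12\|r\|_M^2+\tfrac12\|z\|_H^2.\tag{13}
$$
It follows that $\|(I-F)y\|_M\le\|y\|_M$, so all orbits are bounded. If $Fy=0$, then $z=x=0$ and $My=u\perp Y$, so $y=0$. Hence $F$ is invertible.

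For the given $r$, take $y=F^{-1}r$ and the corresponding $z,x$. By (13), the quadratic form of $F^{-1}$ in the $M$-inner product is nonnegative. Computing the trace in an $M$-orthonormal basis that contains $r/\|r\|_M$ gives
$$
\operatorname{tr}F^{-1}\ge\frac{\|z\|_H^2}{2\|r\|_M^2}.
$$
So $F$ has an eigenvalue $\delta\in\mathbb C\setminus\{0\}$ with $1/|\delta|\ge\|z\|_H^2/(2n\|r\|_M^2)$.

If $|\delta|\ge1$, the claim follows from $N\ge1$. Otherwise let $y'$ be an eigenvector. We have $Qy'\ne0$, because $Qy'=0$ would imply $Fy'=Py'$ and hence $\delta\in\{0,1\}$. The real or the imaginary part of $y'$ therefore generates an orbit with
$$
\limsup_k\|z_k\|^{1/k}=|1-\delta|\ge1-|\delta|.
$$
Thus $N(H,M)\ge1/|\delta|$. ∎

To prove Lemma 4.2, choose $\bar x\in\operatorname{ri}X$ near which $g$ and $h$ are both affine on $X$. Every critical cone at $\bar x$ contains $W_0$. Take any critical pair there, and let $U,V$ be the lineality spaces of its two cones. By (P2), $(U,V)$ is a critical pair, and $W_0\subseteq U\cap V$.

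For nonzero $w\in W_0$, Lemma A.1 with $r=w$ gives
$$
\|w\|_M^2=\langle Hz,w\rangle\le\|z\|_H\|w\|_H\le\sqrt{2nN(H,M)}\,\|w\|_M\|w\|_H.
$$
Dividing by $\|w\|_M$ and squaring proves the lemma. ∎

### A.4 Proof of Lemma 4.3 (the dual obstruction)

There are finitely many sets, so it suffices to treat one $S$. Write $H=H^S$, and let $T$ be the complement of $S$.

**Step 1: a minimal critical pair.** Among the critical pairs that violate (4), choose one that minimizes $\dim K_g+\dim K_h$. Let $U,V$ be the spans of $K_g,K_h$, and put
$$
W:=U\cap V,\qquad Y:=U+V,\qquad \mathcal K:=K_h-K_g,
$$
$$
R:=Y\cap\mathbb R^S,\qquad R_0:=(U\cap\mathbb R^S)+(V\cap\mathbb R^S).
$$
Call $r\in\mathcal K\cap\mathbb R^S$ *bad* if it has no decomposition supported in $S$.

Every decomposition of a bad vector has $z\in\operatorname{ri}K_h$ and $x\in\operatorname{ri}K_g$. Otherwise we could replace one cone by a proper face and, by (P2), obtain a smaller critical pair violating (4). In particular, bad vectors lie in the interior of $\mathcal K$ relative to $Y$.

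Fix a bad vector with a decomposition $r^\circ=z^\circ-x^\circ$. The set
$$
\{w\in W:\ z^\circ+w\in K_h,\ x^\circ+w\in K_g\}
$$
is nonempty and closed. By the previous paragraph it is also open in $W$. It therefore equals $W$, and so $W\subseteq K_g\cap K_h$.

Two representations of a vector as $z-x$ with $z\in V$ and $x\in U$ differ by an element of $W$. Hence
$$
z\in V,\quad x\in U,\quad z-x\in\mathcal K\quad\Longrightarrow\quad z\in K_h,\quad x\in K_g.\tag{14}
$$
It follows that the set of bad vectors is $(\mathcal K\cap R)\setminus R_0$. This set is both open and closed in $R\setminus R_0$. Since $r^\circ$ is bad, (14) also gives
$$
\gamma:=\min_{w\in W}\|(z^\circ+w)_T\|>0.
$$

**Step 2: the case $\dim R-\dim R_0\ge2$.** Here $R\setminus R_0$ is connected, so $-r^\circ$ is bad as well. By (14), $-z^\circ\in K_h$ and $-x^\circ\in K_g$. A convex cone that contains the negative of a relative interior point is a subspace. Thus $(K_g,K_h)=(U,V)$.

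Apply Lemma A.1 to $r^\circ$. The resulting $z$ lies in $z^\circ+W$, so $\|z\|_H^2\ge\kappa\gamma^2$. Since $\|r^\circ\|_M^2\le\Lambda\|r^\circ\|^2$, the lemma follows in this case.

**Step 3: the case $\dim R-\dim R_0=1$.** The connected set $r^\circ+R_0$ consists of bad vectors. Since $\mathcal K$ is a closed cone, $R_0\subseteq\mathcal K$. Choose a complement $R_1$ of $R$ in $Y$, and put $Y':=R_0\oplus R_1$. Then $Y=\mathbb Rr^\circ\oplus Y'$.

Restriction to $T$ vanishes on $R_0$ and is injective on $R_1$. The $R_1$-component of any $q\in Y'$ therefore has norm at most $C\|q_T\|$. As $r^\circ$ is interior to $\mathcal K$, there is $\eta>0$ such that
$$
q\in Y',\quad\|q_T\|\le\eta\quad\Longrightarrow\quad r^\circ+q\in\mathcal K.\tag{15}
$$
Fix a linear map $Z:Y\to V$ such that $Zr-r\in U$ for all $r$, $Zr^\circ=z^\circ$, and $Z(R_0)\subseteq\mathbb R^S$. Such a map can be defined on a basis adapted to the direct sum. For $q\in Y'$,
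$$
\|(Zq)_T\|\le C\|q_T\|,\qquad\text{and hence}\qquad\|Zq\|_H\le C\|q\|_H.\tag{16}
$$
None of these choices depends on $\kappa$ or $M$.

**Step 4: an eigenvalue problem.** Put $\delta_0:=A\Lambda/\kappa$. The constant $A$ will be taken large, and then $c$ small in terms of $A$. The constants $C$ below depend on neither. From $1\le\Lambda\le c\sqrt\kappa$ we get
$$
\delta_0\le\delta_0\Lambda\le Ac^2,\qquad\delta_0\sqrt\kappa\le Ac,\qquad\sqrt{\Lambda/\kappa}\le c.
$$
We require $Ac\le1$ and $Ac^2\le\frac12$. For $\delta\in[0,\delta_0]$, the matrix $G:=H-\delta M$ then satisfies $\frac12H\preceq G\preceq H$.

Let $Z_\delta r$ be the element of $Zr+W$ of least $G$-norm. It is linear in $r$ and continuous in $\delta$, and $GZ_\delta r\perp W$. Define a bilinear form on $Y$ by
$$
a_\delta(r,s):=(1-\delta)^2\langle Mr,s\rangle-\delta\langle GZ_\delta r,\ Z_\delta s-s\rangle.
$$
We will find $\delta\in(0,\delta_0)$ and $r\in\mathcal K$ with $Z_\delta r\neq0$ and $a_\delta(r,\cdot)=0$.

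By (16), both $\|Z_\delta q\|_G$ and $\|Z_\delta q-q\|_G$ are at most $C\|q\|_M$ for $q\in Y'$. Also $\|r^\circ\|_M\le C\sqrt\Lambda$ and $\|Z_\delta r^\circ\|_G\le C\sqrt\kappa$. For small $c$ and all $q\in Y'$, it follows that
$$
a_\delta(q,q)\ge\big(\tfrac14-C\delta\big)\|q\|_M^2\ge\tfrac18\|q\|_M^2,
$$
$$
|a_\delta(r^\circ,q)|\le C\big(\sqrt\Lambda+\delta\sqrt\kappa\big)\|q\|_M\le C\sqrt\Lambda\,\|q\|_M.
$$
Hence there is a unique $q(\delta)\in Y'$ such that $r:=r^\circ+q(\delta)$ satisfies $a_\delta(r,\cdot)=0$ on $Y'$. It depends continuously on $\delta$. Testing with $q(\delta)$ gives
$$
\|r\|_M\le C\sqrt\Lambda,\qquad \|q(\delta)_T\|=\|r_T\|\le\kappa^{-1/2}\|r\|_M\le Cc.
$$
For small $c$, (15) and (16) now give $r\in\mathcal K$ and $\|(Z_\delta r)_T\|\ge\gamma/2$. Decreasing $c$ if necessary, we obtain
$$
\|Z_\delta r\|_G^2\ge\frac{\kappa\gamma^2}8,\qquad\|r\|_G\le Cc\sqrt\kappa\le\tfrac12\|Z_\delta r\|_G.
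$$
Therefore
$$
a_\delta(r,r)\le C\Lambda-\frac{\delta\kappa\gamma^2}{16}.
$$
Take $A>16C/\gamma^2$. Then $a_\delta(r,r)<0$ at $\delta=\delta_0$, whereas $a_0(r,r)=\|r\|_M^2>0$. By continuity, $a_\delta(r,r)=0$ for some $\delta\in(0,\delta_0)$. Since $Y=\mathbb Rr\oplus Y'$, the form $a_\delta(r,\cdot)$ vanishes on all of $Y$.

**Step 5: a slow run.** For this $\delta$, put $\beta:=1-\delta$, $z:=Z_\delta r\ne0$ and $x:=z-r$. By (14), $z\in K_h$ and $x\in K_g$.

If $s\in V$, then $Z_\delta s-s\in W$. If $s\in U$, then $Z_\delta s\in W$. Since $Gz\perp W$, the equation $a_\delta(r,s)=0$ gives, in these two cases,
$$
Mr\perp V,\qquad\beta^2Mr+\delta Gz\perp U.
$$
Define
$$
z_k:=\beta^kz,\qquad x_k:=\beta^kx,\qquad u_k:=\delta^{-1}\beta^{k+1}Mr.
$$
Then $u_k\perp V$ and $u_{k+1}-u_k=-\beta^{k+1}Mr=M(x_{k+1}-z_{k+1})$. Moreover,
$$
M(z_k-x_{k+1})-u_k-Hz_k=-\delta^{-1}\beta^k\big(\beta^2Mr+\delta Gz\big)\perp U.
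$$
This is a bounded solution of (12) whose primal error decays at exactly the rate $\beta$. Hence
$$
N(H,M)\ge\frac1\delta\ge\frac\kappa{A\Lambda}\ge\frac{c\kappa}\Lambda.\qquad∎
$$

### A.5 Proof of Theorem 4.5 (variable metrics)

Let $\epsilon:=3/\bar\chi\le1$ and $m:=4k_{\max}+2$. The variables are $(y_0,\dots,y_m,t_1,\dots,t_m)$, and
$$
f(y,t):=\tfrac12\|y\|^2+\tfrac\kappa2\|t\|^2-y_0.
$$
Consider the constraints
$$
y_{j-1}-y_j-\epsilon t_j=0\qquad(1\le j\le m).
$$
Let $U$ be the subspace defined by those with odd $j$, and $V$ the subspace defined by those with even $j$. Let $g,h$ be the indicators of $U,V$. Assumption (A1) holds, and $(U,V)$ is the only critical pair.

**The dual constant.** The normals $a_j$ of the even constraints are mutually orthogonal, and $\|a_j\|^2\le3$. Given $r$, let $x$ have $t_j$-coordinate $\langle a_j,r\rangle/\epsilon$ for even $j$, and all other coordinates zero. Then $x\in U$, $r+x\in V$ and $\|x\|\le\sqrt3\|r\|/\epsilon$. Thus $\chi_0\le1+\sqrt3/\epsilon\le\bar\chi$.

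**Supports of the iterates.** Let $L_j$ be the space of vectors with $y_i=t_i=0$ for all $i>j$. Diagonal matrices and $\nabla f$ map $L_j$ into itself. The constraints defining $U$ involve disjoint triples of variables, and so do those defining $V$. Projection onto either subspace in any diagonal metric therefore maps $L_j$ into $L_{j+1}$. By induction, $z_k,u_k\in L_{2k}$.

**The solution.** Eliminating $t$ gives the optimality conditions
$$
y_j=\frac\kappa{\epsilon^2}(y_{j-1}-2y_j+y_{j+1})\quad(1\le j\le m),\qquad y_0+\frac\kappa{\epsilon^2}(y_0-y_1)=1,
$$
where $y_{m+1}:=y_m$. So $y_j^\star$ is a positive multiple of $\cosh(\omega(m+\frac12-j))$, where $\omega>0$ solves $2\cosh\omega-2=\epsilon^2/\kappa$. In particular,
$$
\omega\le\epsilon/\sqrt\kappa,\qquad e^{-\omega}y_{j-1}^\star\le y_j^\star\le y_{j-1}^\star.
$$
It follows that $0\le t_j^\star\le\omega y_{j-1}^\star/\epsilon\le y_{j-1}^\star$, and hence $\|x^\star\|^2\le2\|y^\star\|^2$.

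For $k\le k_{\max}$, put $\ell:=2k+1\le m/2$. Since $y_j^\star$ decreases in $j$,
$$
\|z_k-x^\star\|^2\ge\sum_{j=\ell}^m(y_j^\star)^2\ge e^{-2\omega\ell}\sum_{j=0}^{m-\ell}(y_j^\star)^2\ge\tfrac14e^{-2\omega\ell}\|x^\star\|^2.
$$
The bound $\omega\le3/(\bar\chi\sqrt\kappa)$ completes the proof. ∎
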